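# Gap-Free Low-Rank Adaptation of Two-layer Neural Networks: Stein's Lemma along the Pre-trained Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) of a two-layer network admits a closed-form estimator when the new task projects the input onto an unknown subspace. The existing excess-risk bound needs a non-degenerate expected Hessian, has eigengaps in its constants, and gives the rate $n^{-1/7}$ after tuning. We remove the non-degeneracy conditions by applying Stein's lemma to functions of the pre-trained neurons. For Gaussian inputs, the resulting non-iterative estimator has a risk bound that is uniform over all norm-bounded networks, whatever their width, signs or conditioning. For GELU, and updates whose rows have norm at most one, the bound is $\mathrm{poly}(\text{dimensions})\,n^{-\alpha}$. A plain adapter attains every $\alpha<1/3$, and added Taylor features attain every $\alpha<1/2$. No efficient statistical query algorithm attains $\alpha>1/2$, and without the projection assumption none attains $\alpha>0$. For each fixed network with any Lipschitz activation, the plain adapter has excess risk $O(\log^2 n/n)$.

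## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a network by adding low-rank matrices to frozen weights. Fitting these matrices is a non-convex problem, even with two layers. It is therefore useful to know when the pre-trained weights make a direct solution possible.

Our starting point is *Consistent Low-Rank Adaptation of Two-layer Neural Networks: A Nonparametric Statistics Approach*, which we call CLRA. That paper introduced the projection adaptation assumption and a two-step estimator. It estimates the projection from the expected Hessian of the regression function, then fits the output layer by reduced-rank ridge regression.

Its main result, Theorem 4.1, has three limitations. First, the expected Hessian must reveal every relevant direction, although under Gaussian inputs it vanishes for every odd activation. Second, the constants contain inverse eigengaps, which no bound on the weights controls. Third, with ridge penalty $\lambda$ and a root-$n$ first layer, the bound has terms of order $\lambda^{-6}/n$ and $\lambda$. Their sum is at best of order $n^{-1/7}$.

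Other fine-tuning guarantees also rely on non-degeneracy. Arunan (2026) proves a parametric rate for empirical risk minimization under local quadratic growth, without an efficient algorithm for nonlinear networks. Dayi & Chen (2024) analyze SGD for separated neurons and a randomly signed rank-one update orthogonal to them. They ask for general algorithms with sample size linear in the dimension, and for worst-case lower bounds. Boursier & Flammarion (2026) learn one new neuron of an orthonormal teacher. Without pre-training, efficient methods depend on condition numbers (Ge et al., 2019; Bakshi et al., 2019), have an exponent that grows with the width (Diakonikolas & Kane, 2023), or need positive output weights (Diakonikolas et al., 2026).

We show that projection adaptation makes such conditions unnecessary. Each pre-trained pre-activation equals the adapted pre-activation plus independent Gaussian noise. Undoing this noise is a one-dimensional deconvolution. It lets us test the gradient of the target against itself, so cancellations among neurons cannot hide an important direction.

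Estimating a subspace from gradients averaged against test functions is an established idea (Zhu & Zeng, 2006; Dalalyan et al., 2008). Kernel Stein statistics on one-dimensional projections appear in Gong et al. (2021). The new point is that the pre-trained directions suffice, with a dimension-free stability bound. Our contributions are:

1. **A uniform excess-risk bound**, with no Hessian or eigengap condition and with sample size nearly linear in the input dimension (Theorem 4.1).
2. **Statistical query lower bounds**, which match the exponent $1/2$ for GELU and show that the projection assumption cannot be dropped (Theorem 4.2).
3. **A nearly parametric rate for each fixed model**, which improves $n^{-1/7}$ to $\log^2n/n$ for every Lipschitz activation and allows non-Gaussian inputs (Theorem 4.3).

## 2 Problem Setup

We observe $2n$ independent copies of $(Z,Y)$, where $n\ge3$ and
$$Y=f(Z)+\epsilon,\qquad f(z)=B\,a(Wz),\qquad W=W_1+\Delta_1,\quad B=W_2+\Delta_2. \tag{1}$$
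Here $Z\in\mathbb R^{l_1}$ is the encoded input. The weights $W_1\in\mathbb R^{l_2\times l_1}$ and $W_2\in\mathbb R^{q\times l_2}$ are known, as is the Lipschitz activation $a$. The noise is independent of $Z$, and $\mathbb Ee^{u^T\epsilon}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. The excess risk of a predictor is
$$\mathcal E(\widehat f)=\mathbb E\|\widehat f(Z)-f(Z)\|^2,$$
averaged over the training data and a new input.

Let $w_j,d_j,w_j^*$ be the rows of $W_1,\Delta_1,W$, and let $b_j$ be the columns of $B$. Let $P$ be the orthogonal projection onto the row space of $W$, and put $\delta=\|\Delta_1P\|_F$. Since $Pw_j^*=w_j^*$,
$$w_j^*=Pw_j+Pd_j,\qquad (I-P)w_j=-(I-P)d_j. \tag{2}$$

**Assumption 2.1** (Projection adaptation, CLRA). *$W=W_1\Pi$ for some orthogonal projection $\Pi$. Equivalently, $\delta=0$.*

Our risk bounds allow $\delta>0$ and contain a bias term in $\delta^2$, as those of CLRA do.

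Neurons may cancel, so $f$ may ignore part of the row space of $W$. Let $P_*\preceq P$ be the orthogonal projection whose kernel consists of the directions along which $f$ is constant. Then $f(z)=f(P_*z)$.

**Notation:** $g$ is a standard Gaussian variable, $\Phi$ is its distribution function, and $\mathrm{He}_j$ are the Hermite polynomials. We write $h^{[t]}(x)=\mathbb Eh(x+tg)$. The Jacobian $\nabla f$ is $q\times l_1$. We use $\mathcal R_k$ for a best rank-$k$ approximation, $\sigma_i$ for singular values, and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm.

## 3 Model Estimation with Stein's Lemma along the Pre-trained Neurons

Let $\mathcal H$ be the Sobolev space on $\mathbb R$ with $\|h\|_{\mathcal H}^2=\frac14\int(h^2+2h'^2+h''^2)$. Its reproducing kernel is $K(x-y)$, where $K(t)=(1+|t|)e^{-|t|}$. The feature map $\psi(x)=K(\cdot-x)$ satisfies $\langle h,\psi(x)\rangle=h(x)$ and $\|\psi(x)\|=\|\psi'(x)\|=1$.

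For $Z\sim\mathcal N(0,I)$, define a random linear map $S:\mathbb R^{l_1}\to(\mathbb R^q\otimes\mathcal H)^{l_2}$ by
$$(Su)_j=Y\otimes\big[\psi(w_j^TZ)\,Z^Tu-\psi'(w_j^TZ)\,w_j^Tu\big],\qquad G=\mathbb ES. \tag{3}$$

**Lemma 3.1** (Stein's identity). *$(Gu)_j=\mathbb E[\nabla f(Z)u\otimes\psi(w_j^TZ)]$. In particular, $G(I-P)=0$ and $\operatorname{rank}G\le l_2$.*

The construction extends to any known density $p\ge c\varphi_\kappa$, where $c>0$ and $\varphi_\kappa$ is the $\mathcal N(0,\kappa^2I)$ density. In (3), replace $Z^Tu$ by $\kappa^{-2}Z^Tu$ and multiply by $\varphi_\kappa(Z)/p(Z)$. Lemma 3.1 then holds with its expectation taken under $\varphi_\kappa$.

Call a statistic *exhaustive* if the kernel of its mean is $\ker P_*$.

**Proposition 3.2.** *Under Assumption 2.1, $S$ is exhaustive for every Lipschitz activation and all weights.*

The expected Hessian lacks this property even for ReLU. Let $v_1,v_2$ be orthonormal, and let $v_3,v_4$ be their rotation by $45^\circ$ in their plane. Under Gaussian inputs, the network $a(v_1^Tz)+a(v_2^Tz)-a(v_3^Tz)-a(v_4^Tz)$ has expected Hessian zero.

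Let $\widehat G$ be the average of $S$ over the first $n$ observations. Its right singular vectors are the eigenvectors of the explicit $l_1\times l_1$ matrix
$$\widehat G^*\widehat G=\frac1{n^2}\sum_{i,i',j}Y_i^TY_{i'}\big[K(t)Z_iZ_{i'}^T+K'(t)(Z_iw_j^T-w_jZ_{i'}^T)-K''(t)w_jw_j^T\big], \tag{4}$$
where $t=w_j^T(Z_i-Z_{i'})$. Among the leading $l_2$ right singular vectors, keep those with singular value above $\tau$, and collect them in $\widehat V$. Set
$$\widehat P=\widehat V\widehat V^T,\qquad\widehat\Delta_1=\mathcal R_{k_1}\big(-W_1(I-\widehat P)\big),\qquad \widehat W=W_1+\widehat\Delta_1. \tag{5}$$
This passage from a subspace to an adapter is due to CLRA.

For the second layer, fix an order $m\ge0$. With $\widehat w_j$ the rows of $\widehat W$, form the features
$$x(z)=\big(a^{(i)}(\widehat w_j^Tz)\,(\widehat V^Tz)^{\otimes i}\big)_{0\le i\le m,\ 1\le j\le l_2}. \tag{6}$$
On the other $n$ observations, put $x_i=x(Z_i)$ and $y_i=Y_i-W_2a(\widehat WZ_i)$. Minimize $\frac1n\sum_i\|y_i-Dx_i\|^2+\lambda\|D\|_F^2$ subject to $\operatorname{rank}D\le k_2$. Completing the square gives the solution (Mukherjee & Zhu, 2011)
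$$\widehat D=\mathcal R_{k_2}\Big(\frac1n\sum_iy_ix_i^TA^{-1/2}\Big)A^{-1/2},\qquad A=\lambda I+\frac1n\sum_ix_ix_i^T. \tag{7}$$

---
**Algorithm 1** Closed-form adaptation along the pre-trained neurons

**Require:** $(W_1,W_2)$, the data, and $(\tau,\lambda,k_1,k_2,m)$.

1. Compute $\widehat V$ from (4) and $\widehat W$ from (5).
2. Compute $\widehat D$ from (7).
3. **Return** $\widehat f(z)=W_2a(\widehat Wz)+\widehat Dx(z)$.
---

The running time is polynomial for each fixed $m$. For $m=0$, the output is an adapted network of the form (1), with $\widehat\Delta_2=\widehat D$. For $m\ge1$, it also has Taylor terms that correct the error in $\widehat P$.

## 4 Theoretical Analysis

The uniform bound restricts only the size of the weights.

**Assumption 4.1** (Norm bounds). *$Z\sim\mathcal N(0,I)$. For some $L\ge1$ and $0<s\le L$,*
$$\max_j\|d_j\|\le s,\qquad\max\Big\{\max_j\|w_j\|,\ \sum_j\|b_j\|,\ \|\Delta_2\|_F,\ \sigma\Big\}\le L.$$

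**Assumption 4.2** (Deconvolution). *There is $h\in C^2(\mathbb R)$ with $|h|,|h'|,|h''|\le\beta$, where $\beta\ge1$, such that*
$$\mathbb E\big(h^{[s]}(Lg)-a'(Lg)\big)^2\le\zeta^2.$$

Assumption 4.2 concerns the activation alone. Every Lipschitz activation satisfies it for every $\zeta>0$, with some finite $\beta$ (Section A.1.3). In the next two statements, implicit constants depend only on $(a,L,s,m)$, and on $\alpha$ where it appears.

**Theorem 4.1** (Uniform excess risk). *Let Assumptions 4.1 and 4.2 hold. Unless $m=\delta=0$, let $a$ have bounded derivatives of orders $1,\dots,m+2$. Take $k_1=\min\{l_1,l_2\}$, $k_2=q$, and*
$$\tau=\sqrt{\frac{l_2q}{n}}\Big(\frac n{\beta^2}\Big)^{\frac1{4m+6}},\qquad\lambda=\frac{C\,l_2^{m+1}\log^{m+2}(nl_2)}n,$$
*with $C$ a large enough constant. Then $\mathcal E(\widehat f)\lesssim\Delta_{\rm stat}+\Delta_{\rm first}+\Delta_{\rm bias}$, where*
$$\Delta_{\rm stat}=\frac{q\,l_2^{m+1}\log^{m+2}(nl_2)}n,\qquad\Delta_{\rm bias}=l_2(\delta^2+\zeta^2),$$
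$$\Delta_{\rm first}=l_2^{3/2}q^{1/2}\log n\left[\Big(\frac{\beta^2l_1}n\Big)^{1/2}+\Big(\frac{\beta^2}n\Big)^{\frac{m+1}{2m+3}}\right].$$
*For $m=0$, any $k_2\ge\operatorname{rank}\Delta_2$ may be used.*

No singular value of $W$, $B$, $G$ or the feature covariance enters the bound. Neurons may be nearly parallel, and they may cancel to any order. For fixed width, output dimension and accuracy, $\widetilde O(l_1)$ observations suffice when $\delta=0$.

**Corollary 1.** *Let Assumptions 2.1 and 4.1 hold.*

1. *Let $a(x)=x\Phi(x)$ be GELU. For every $\alpha<\min\{1/2,\,1/(1+s^2)\}$ there are $m$ and $C$ such that*
$$\mathcal E(\widehat f)\lesssim(l_2q)^C\sqrt{l_1}\,n^{-\alpha}.$$
*If $s\le1$, then $m=0$ suffices for every $\alpha<1/3$.*
2. *For tanh, sigmoid, softplus and SiLU, $m=0$ gives*
$$\mathcal E(\widehat f)\lesssim l_2e^{-c\sqrt{\log n}}+(l_2q)^C\sqrt{l_1}\,n^{-1/5}.$$
3. *For ReLU, part 2 holds with first term $l_2/\sqrt{\log n}$.*

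We next show that part 1 reaches a computational barrier when $s\le1$. We use the statistical query oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017), the standard proxy for $n$ samples. Given a function $\phi(Z,Y)\in[0,1]$ with mean $\mu$, it may return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$.

**Theorem 4.2** (Optimality). *Fix $0<s\le1$. Consider the GELU models that satisfy Assumption 4.1 with $L=q=1$, $\epsilon\sim\mathcal N(0,1)$, $\Delta_2=0$ and $\operatorname{rank}\Delta_1=1$. Suppose that, for some $C$ and all $n$, an algorithm given $(W_1,W_2)$ makes at most $C(nl_1l_2)^C$ queries to $\mathrm{VSTAT}(n)$ and returns a predictor of any form with*
$$\mathcal E(\widehat f)\le C(l_1l_2)^Cn^{-\alpha}.$$

*(a) If this holds for all such models with $\delta=0$, then $\alpha\le1/2$.*

*(b) If this holds for all such models, then $\alpha\le0$.*

The hard models vary with $n$. For a fixed model the rate is faster, and the proof applies to any exhaustive statistic. This includes the bounded second-order statistic of CLRA whenever it identifies the row space of $W$, which is the property used in that paper's proof.

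**Theorem 4.3** (Fixed-model excess risk). *Let $Z$ be sub-Gaussian and $f$ be non-constant. Run Algorithm 1 with $m=0$ and any exhaustive statistic $S$ satisfying $\mathbb E\exp(\|S\|_F/\sqrt\nu)\le2$. Let $\gamma$ be the least positive singular value of $\mathbb ES$. Take*
$$0<\tau\le\gamma/2,\qquad\lambda\ge C(l_2+\|W_1\|_F^2)\log^2(nl_2)/n.$$
*Then $\mathbb E\|\widehat W-WP_*\|_F^2\lesssim\Delta_W$, where*
$$\Delta_W=\delta^2+\sum_{i>k_1}\sigma_i^2\big(W_1(I-P_*)\big)+\frac{\nu\|W_1\|_{op}^2}{\gamma^2n}+\|W_1\|_F^2e^{-n\tau^2/(24\nu)}.$$
*Moreover, for every $D$ of rank at most $k_2$,*
$$\mathcal E(\widehat f)\lesssim\frac{\sigma^2k_2(l_2+q)}n+\lambda\|D\|_F^2+\|W_2+D\|_{op}^2\Delta_W+\mathbb E\|(\Delta_2-D)a(WP_*Z)\|^2.$$
*The constants depend only on $a$ and the sub-Gaussian norm of $Z$.*

**Corollary 2.** *Fix a model satisfying Assumption 2.1, with $f$ non-constant and a known sub-Gaussian input density $p\ge c\varphi_\kappa$. Take $m=0$, $k_1\ge\operatorname{rank}W_1(I-P_*)$, $k_2\ge\operatorname{rank}\Delta_2$, $\tau\asymp n^{-1/3}$, and the least $\lambda$ allowed above. Then*
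$$\mathcal E(\widehat f)=O(\log^2n/n).$$
*If $P_*=P$, then $k_1=\operatorname{rank}\Delta_1$ suffices and $\mathbb E\|\widehat\Delta_1-\Delta_1\|_F^2=O(1/n)$.*

## 5 Discussions

Projection adaptation changes the computational difficulty of fine-tuning. For GELU with $s\le1$, it permits every uniform exponent below $1/2$. General rank-one updates permit no positive exponent in the statistical query model.

Several questions remain. The uniform bound requires Gaussian inputs and leaves the rank of $\widehat\Delta_1$ unconstrained. Exponents above $1/3$ use Taylor features, and we do not know whether a plain adapter can attain them. We do not claim optimality for the other uniform rates in Corollary 1, or for the powers of $l_2$. Theorem 4.2 concerns statistical queries and is not a lower bound for all polynomial-time algorithms.

# A Appendix

## A.1 Proof of Theorems

### A.1.1 Lemma 3.1

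Pair (3) with $b\otimes h$, where $b\in\mathbb R^q$ and $h\in\mathcal H$. The noise contributes zero. The function $F(z)=b^Tf(z)h(w_j^Tz)$ is locally Lipschitz, and both $F$ and its gradient grow at most linearly. Gaussian integration by parts gives
$$\mathbb E[F(Z)Z^Tu]=\mathbb E[b^T\nabla f(Z)u\;h(w_j^TZ)]+\mathbb E[b^Tf(Z)h'(w_j^TZ)]\,w_j^Tu.$$
The second term of (3) cancels the last term. ∎

### A.1.2 Lemma A.1.2

*Let Assumptions 4.1 and 4.2 hold. If $\delta>0$, let $a''$ be bounded. Then, for every orthogonal projection $Q$ and every $T\ge1$,*
$$\mathbb E\|\nabla f(Z)Q\|_F^2\lesssim\beta\sqrt T\,\|GQ\|_{op}+\zeta^2+\delta^2+\beta e^{-T^2/(4L^2)}.$$
*The constant depends only on $a$ and $L$.*

**Proof:** Put $v_j=Pw_j$ and $t_j=\|(I-P)w_j\|$. By (2), $t_j\le s$. Define $\widetilde h_j=h^{[(s^2-t_j^2)^{1/2}]}$. The variable $w_j^T(I-P)Z$ is $\mathcal N(0,t_j^2)$ and independent of $PZ$, so
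$$\mathbb E[\widetilde h_j(w_j^TZ)\mid PZ]=h^{[s]}(v_j^TZ). \tag{8}$$

Take a smooth $[0,1]$-valued cutoff that equals one on $[-T,T]$ and vanishes outside $[-T-1,T+1]$, with first two derivatives bounded independently of $T$. Let $h_j$ be its product with $\widetilde h_j$. Then $\|h_j\|_{\mathcal H}\lesssim\beta\sqrt T$. Write $\bar h_j=\mathbb E[h_j(w_j^TZ)\mid PZ]$, and set
$$\begin{aligned}e_j&=a'(w_j^{*T}Z)w_j^*-\bar h_jv_j\\&=\big[a'(w_j^{*T}Z)w_j^*-a'(v_j^TZ)v_j\big]+(a'-h^{[s]})(v_j^TZ)\,v_j+\big(h^{[s]}(v_j^TZ)-\bar h_j\big)v_j.\end{aligned}$$
A product with a zero vector is read as zero. We bound the three terms in $L^2$.

- The first is zero if $\delta=0$. Otherwise its norm is $O(\delta)$, because $\|w_j^*-v_j\|\le\delta$.
- For any function $r$, the quantity $t^2\,\mathbb Er(tg)^2=(2\pi)^{-1/2}\,t\int r(x)^2e^{-x^2/(2t^2)}dx$ is nondecreasing in $t>0$. Since $\|v_j\|\le L$, the second has norm at most $L\zeta$.
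- By (8) and Jensen's inequality, the third has norm at most $L\beta\,\mathbb P(|w_j^TZ|>T)^{1/2}\lesssim\theta$, where $\theta=\beta e^{-T^2/(4L^2)}$.

Let $J=\nabla f(Z)Q$ and $U^2=\mathbb E\|J\|_F^2=\mathbb E\langle J,\nabla f(Z)\rangle$. Expanding the second factor gives
$$U^2=\sum_j\mathbb E[b_j^TJv_j\,\bar h_j]+\sum_j\mathbb E[b_j^TJe_j].$$
Because $J$ is a function of $PZ$, we may replace $\bar h_j$ by $h_j(w_j^TZ)$ in the first sum. By Lemma 3.1, its $j$th term then equals $\langle(GQv_j)_j,\,b_j\otimes h_j\rangle$. Using $\sum_j\|b_j\|\le L$, we obtain
$$U^2\lesssim\beta\sqrt T\,\|GQ\|_{op}+U(\delta+\zeta+\theta).$$
Since $a$ is Lipschitz, $U\lesssim1$, and so $U\theta\lesssim\theta$. Young's inequality absorbs $U(\delta+\zeta)$. ∎

### A.1.3 Proposition 3.2

We first verify Assumption 4.2 for any Lipschitz $a$ and any $\zeta>0$. Choose a polynomial within $\zeta/2$ of $a'$ in $L^2(\mathcal N(0,L^2))$. Gaussian smoothing is a bijection on polynomials, so it equals $\pi^{[s]}$ for some polynomial $\pi$. Choose $h\in C_c^\infty$ within $\zeta/2$ of $\pi$ in $L^2(\mathcal N(0,L^2+s^2))$. By Jensen's inequality, $h$ has the required property.

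By rescaling the input, we may assume $\kappa=1$. Choose $L,s$ so that the norm bounds of Assumption 4.1 hold, and let $Q$ project onto $\ker G$. In Lemma A.1.2, let $T\to\infty$ and then $\zeta\to0$. This gives $\nabla f\,Q=0$ almost everywhere. As $f$ is Lipschitz, $\ker G\subseteq\ker P_*$. Lemma 3.1 gives the reverse inclusion. ∎

### A.1.4 Lemma A.1.4

*For $Z\sim\mathcal N(0,I)$ and every orthogonal projection $\Pi$,*
$$\mathbb E\|f(Z)-f(\Pi Z)\|^2\le2l_2\,\mathbb E\|\nabla f(Z)(I-\Pi)\|_F^2.$$

**Proof:** Condition on $\Pi Z$ and fix an output coordinate. This leaves a function $F(y)=\sum_{j\le l_2}F_j(u_j^Ty)$ of a standard Gaussian vector $y$, with each $F_j$ Lipschitz. The Gaussian Poincaré inequality gives $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$. It therefore suffices to prove
$$(F(0)-\mathbb EF)^2\le l_2\log2\;\mathbb E\|\nabla F\|^2. \tag{9}$$

Suppose first that the $F_j$ are polynomials. Put $T_k=\mathbb E\nabla^kF=\sum_jc_{jk}u_j^{\otimes k}$, where $c_{jk}=\mathbb EF_j^{(k)}(u_j^Ty)$. The Hermite expansion gives
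$$\mathbb E\|\nabla F\|^2=\sum_{k\ge1}\frac{\|T_k\|_F^2}{(k-1)!},\qquad F(0)-\mathbb EF=\sum_{k\ge1}\frac{(-1)^k}{2^kk!}\sum_jc_{j,2k}\|u_j\|^{2k}.$$
The inner sum is the trace of $\sum_jc_{j,2k}u_j^{\otimes k}(u_j^{\otimes k})^T$. This matrix has rank at most $l_2$ and Frobenius norm $\|T_{2k}\|_F$, so its trace is at most $\sqrt{l_2}\|T_{2k}\|_F$ in absolute value. Cauchy–Schwarz now proves (9), because
$$\sum_{k\ge1}\frac{(2k-1)!}{4^kk!^2}=\sum_{k\ge1}\binom{2k}k\frac{4^{-k}}{2k}=\log2.$$

In general, for each $u_j\ne0$, approximate $F_j'$ by polynomials in $L^2(\mathcal N(0,\|u_j\|^2))$, and integrate them with initial value $F_j(0)$. The gradients converge in $L^2$. The means also converge, since for fixed $t>0$,
$$\Big|\mathbb E\int_0^{tg}r(x)\,dx\Big|\le\int|r(x)|e^{-x^2/(2t^2)}dx\le\sqrt{2\pi}\,t\,\big(\mathbb Er(tg)^2\big)^{1/2}.$$
Thus (9) passes to the limit. ∎

### A.1.5 Lemma A.1.5

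*Let $X$ take values in a separable Hilbert space, with $\mathbb E\exp(\|X\|/\sqrt\nu)\le2$. The mean $\bar X$ of $n$ independent copies satisfies*
$$\mathbb P(\|\bar X-\mathbb EX\|\ge t)\le2\exp\Big(-\frac{nt^2}{18\nu+6\sqrt\nu\,t}\Big).$$
*Consequently, $\mathbb E\|\bar X-\mathbb EX\|^k\le C_k(\nu/n)^{k/2}$.*

**Proof:** The Bernstein inequality of Pinelis & Sakhanenko (1986) gives the tail $2\exp(-nt^2/(2b^2+2bt))$ whenever $\mathbb E\|X-\mathbb EX\|^k\le k!\,b^k/2$ for all $k\ge2$. Here $\mathbb E\|X\|^k\le k!\,\nu^{k/2}$, so $b=3\sqrt\nu$ works. Integrating the tail gives the moments. ∎

### A.1.6 Lemma A.1.6

*Let $y=\mu(Z)+\epsilon$, and let $x=x(Z)\in\mathbb R^N$ be a fixed feature map. Suppose $(\mathbb E\|x\|^k)^{1/k}\le R/e$ for $k=2+\log n$. If $\lambda\ge16R^2\log(nN)/n$, then for every $D$ of rank at most $k_2$, the estimator (7) satisfies*
$$\mathbb E\|\mu(Z)-\widehat Dx\|^2\lesssim\mathbb E\|\mu(Z)-Dx\|^2+\lambda\|D\|_F^2+\frac{\sigma^2\min\{k_2,N,q\}(N+q)}n,$$
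*with an absolute constant.*

**Proof:** We may assume $k_2\le\min\{N,q\}$. The first step follows the basic inequality of Bunea et al. (2011). Put $H=\widehat D-D$, $\xi_i=\mu(Z_i)-Dx_i$ and $\Xi=\frac1n\sum_i\epsilon_ix_i^TA^{-1/2}$. Optimality of $\widehat D$ gives
$$\|HA^{1/2}\|_F^2\le\frac2n\sum_i\langle\xi_i,Hx_i\rangle-2\lambda\langle D,H\rangle+2\langle\Xi,HA^{1/2}\rangle.$$
Since $\operatorname{rank}H\le2k_2$, Cauchy–Schwarz yields
$$\|HA^{1/2}\|_F^2\le\frac8n\sum_i\|\xi_i\|^2+8\lambda\|D\|_F^2+16k_2\|\Xi\|_{op}^2. \tag{10}$$
Given the inputs, $u^T\Xi v$ is sub-Gaussian with variance proxy $\sigma^2/n$ for all unit $u,v$. Taking $1/4$-nets of the two spheres bounds the conditional mean of $\|\Xi\|_{op}^2$ by $C\sigma^2(N+q)/n$.

Let $\Sigma=\mathbb Exx^T$ and $\Gamma=\|A^{-1/2}\Sigma A^{-1/2}\|_{op}$. Then $\|H\Sigma^{1/2}\|_F^2\le\Gamma\|HA^{1/2}\|_F^2$. Define $\Gamma_i$ in the same way from $A_i=A-x_ix_i^T/n$. We have $\Gamma\le\Gamma_i$, and $\Gamma_i$ is independent of $\xi_i$. Multiplying (10) by $\Gamma$ and taking expectations proves the lemma, provided $\mathbb E\Gamma_1\le5$.

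Let $M=\lambda I+\mathbb E[xx^T1_{\|x\|\le R}]$. The moment assumption gives $\mathbb E[\|x\|^21_{\|x\|>R}]\le R^2e^{-k}\le\lambda$, so $\Sigma\preceq M$. Consider
$$M^{-1/2}\Big(\lambda I+\frac1n\sum_{i\ge2}x_ix_i^T1_{\|x_i\|\le R}\Big)M^{-1/2}.$$
Its mean is at least $I/2$. After splitting the deterministic term into small pieces, it is a sum of independent positive semidefinite matrices of norm at most $b=R^2/(n\lambda)$.

The matrix Chernoff bound (Tropp, 2012) states that if the mean of such a sum has least eigenvalue $\mu_0$, then its own least eigenvalue is below $\mu_0/2$ with probability at most $Ne^{-\mu_0/(8b)}$. Hence $\Gamma_1\le4$ except with probability $1/n$. Always $\Gamma_1\le R^2/\lambda\le n$, so $\mathbb E\Gamma_1\le5$. ∎

### A.1.7 Theorem 4.1

Let $E=\widehat G-G$. From (3),
$$\|S\|_F\le\sqrt{l_2}\,\|Y\|(\|Z\|+L),\qquad\|Su\|\le\sqrt{l_2}\,\|Y\|(|u^TZ|+L\|u\|).$$
The sub-Gaussian norms of $\|Y\|$ and $\|Z\|$ are $O(\sqrt q)$ and $O(\sqrt{l_1})$. Products of sub-Gaussian variables are sub-exponential. For each fixed $u$ with $\|u\|\le s$, Lemma A.1.5 therefore gives
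$$\mathbb E\|E\|_F\lesssim\sqrt{l_1l_2q/n},\qquad\mathbb E\|Eu\|^{2m+2}\lesssim(l_2q/n)^{m+1}. \tag{11}$$

*Directions that are discarded.* Since $\operatorname{rank}G\le l_2$, Weyl's inequality gives $\|\widehat G(I-\widehat P)\|_{op}\le\max\{\tau,\|E\|_{op}\}$. Thus $\|G(I-\widehat P)\|_{op}\le\tau+2\|E\|_F$. Condition on the first sample, and apply Lemma A.1.4 and then Lemma A.1.2 with $T=2L\sqrt{\log n}$. By (11),
$$\mathbb E\|f(Z)-f(\widehat PZ)\|^2\lesssim l_2\Big[\beta\log n\,\big(\tau+\sqrt{l_1l_2q/n}\big)+\zeta^2+\delta^2\Big]. \tag{12}$$

*Error in the directions that are kept.* We have $\tau^2\widehat P\preceq\widehat G^*\widehat G$ and $G(I-P)=0$. Hence $\xi_j=\widehat V^Td_j$ satisfies
$$\|\xi_j\|\le\|Pd_j\|+\|\widehat P(I-P)d_j\|\le\min\{\delta,s\}+\tau^{-1}\|E(I-P)d_j\|. \tag{13}$$
Our choice of $k_1$ gives $\widehat w_j=\widehat Pw_j$, so
$$f(\widehat Pz)=\sum_jb_j\,a\big(\widehat w_j^Tz+\xi_j^T\widehat V^Tz\big).$$
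Expand each activation to order $m$ around $\widehat w_j^Tz$. The result is $W_2a(\widehat Wz)+Dx(z)$, where $D$ has block $\Delta_2$ for $i=0$ and blocks $b_j(\xi_j^{\otimes i})^T/i!$ for $i\ge1$. This $D$ has rank at most $k_2$. Since $\|\xi_j\|\le s$, it satisfies $\|D\|_F\lesssim1$.

The $j$th Taylor remainder is $O(|\xi_j^T\widehat V^Tz|^{m+1})$. Using $\sum_j\|b_j\|\le L$, (11) and (13), we obtain
$$\mathbb E\|f(\widehat PZ)-W_2a(\widehat WZ)-Dx(Z)\|^2\lesssim\max_j\mathbb E\|\xi_j\|^{2m+2}\lesssim\delta^2+\Big(\frac{l_2q}{n\tau^2}\Big)^{m+1}. \tag{14}$$

*The second layer.* There are $N\le(m+1)l_2^{m+1}$ features. Given the first sample, Gaussian moment bounds give $(\mathbb E\|x(Z)\|^k)^{1/k}\lesssim(l_2k)^{(m+1)/2}$ for $k\ge2$. Lemma A.1.6 thus applies with our $\lambda$ and with $\mu(z)=f(z)-W_2a(\widehat Wz)$. It bounds $\mathcal E(\widehat f)$ by a constant times the sum of (12), (14) and $\lambda+qN/n$.

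Finally, $\lambda+qN/n\lesssim\Delta_{\rm stat}$, and our choice of $\tau$ gives
$$\frac{\beta\tau}{\sqrt{l_2q}}=\Big(\frac{l_2q}{n\tau^2}\Big)^{m+1}=\Big(\frac{\beta^2}n\Big)^{\frac{m+1}{2m+3}}.\qquad∎$$

### A.1.8 Corollary 1

For each listed activation, write $a'(x)=c_0+c_1\Phi(x/(s+1))+r(x)$, choosing $c_0,c_1$ so that $r$ vanishes at $\pm\infty$. Then $r\in L^1\cap L^2$. Its Fourier transform is bounded and equals
$$\widehat r(\omega)=\big(\widehat{a''}(\omega)-c_1e^{-(s+1)^2\omega^2/2}\big)/(i\omega).$$
For $\Omega>0$, define
$$h(x)=c_0+c_1\Phi\Big(\frac x{\sqrt{2s+1}}\Big)+\frac1{2\pi}\int_{|\omega|\le\Omega}\widehat r(\omega)e^{s^2\omega^2/2+i\omega x}d\omega.$$
Then $a'-h^{[s]}$ is the part of $r$ with frequencies above $\Omega$. By Plancherel's theorem, Assumption 4.2 holds with
$$\zeta^2\lesssim\int_{|\omega|>\Omega}|\widehat r|^2d\omega,\qquad\beta\lesssim1+\int_{|\omega|\le\Omega}(1+\omega^2)|\widehat r|e^{s^2\omega^2/2}d\omega.$$

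For GELU, $\widehat{a''}=(1+\omega^2)e^{-\omega^2/2}$, so $|\widehat r|\lesssim(1+|\omega|)e^{-\omega^2/2}$. If $s<1$, take $\Omega=\infty$ to get $\zeta=0$ and $\beta\lesssim1$. If $s\ge1$, take $\Omega^2=\log n/(1+s^2)$. Both $\zeta^2$ and $\beta/\sqrt n$ are then at most $n^{-1/(1+s^2)}$, up to logarithmic factors. Part 1 follows because $(m+1)/(2m+3)$ equals $1/3$ at $m=0$ and tends to $1/2$.

In part 2, $a''$ is analytic and exponentially decaying in a horizontal strip. Shifting the contour gives $|\widehat r|\lesssim e^{-c|\omega|}$. For ReLU, $\widehat{a''}=1$, so $|\widehat r|\lesssim1/(1+|\omega|)$. In both cases take $\Omega=\sqrt{\log n}/(2s)$. This gives the stated values of $\zeta^2$, and $\beta\le n^{1/8}$ up to logarithmic factors. Apply Theorem 4.1 with $m=0$. ∎

### A.1.9 Lemma A.1.9

*For each $r\ge2$ there is a non-constant even polynomial $Q$ with $\mathbb E[Q(g)^i\mathrm{He}_j(g)]=0$ for all $1\le i,j\le r$.*

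This is a finite-moment analogue of the links with high generative exponent in Damian et al. (2024).

**Proof:** Lyapunov's theorem states that a finite-dimensional nonatomic vector measure has convex range. It yields a partition of $\mathbb R$ into $r$ symmetric sets of Gaussian measure $1/r$, whose indicators are orthogonal to $\mathrm{He}_1,\dots,\mathrm{He}_r$. Let $Q_0$ equal $t$ on the $t$th set.

On the even functions in $L^{2r}(\mathcal N(0,1))$, consider the continuously differentiable map
$$\Psi(Q)=\big(\mathbb E[Q^i\mathrm{He}_j]\big)_{1\le i\le r,\ 2\le j\le r,\ j\text{ even}}.$$
We have $\Psi(Q_0)=0$. If the derivative at $Q_0$ were not onto, a nontrivial combination $\sum c_{ij}Q_0^{i-1}\mathrm{He}_j$ would vanish almost everywhere. On each set of the partition this combination is a polynomial, which must then be zero. Hence $\sum_ic_{ij}t^{i-1}=0$ for $t=1,\dots,r$ and every $j$. This forces all $c_{ij}=0$, a contradiction.

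Even polynomials are dense, so the derivative is bijective on some finite-dimensional space of them. By the implicit function theorem, each even polynomial near $Q_0$ can be moved to a zero of $\Psi$ by a small correction in that space. If it starts close enough to $Q_0$, the result is non-constant. The conditions with odd $j$ hold by symmetry. ∎

### A.1.10 Theorem 4.2

We use the hidden-direction method of Diakonikolas et al. (2017) and the correlation argument of Feldman et al. (2017). Write $d=l_1$ and let $d\to\infty$. Constants may depend on the fixed objects $Q,k,r,s$ below.

*A network that imitates a polynomial.* Fix $r\ge1$ and an even polynomial $Q(x)=\sum_iQ_ix^i$ of degree $k\ge2$. Put $M=k(2r+2)$ and $t_j=sj/M$ for $1\le j<M$. The Taylor coefficients $a_i$ of GELU at zero are nonzero for all even $i\ge2$, and $a_0=0$. For $0<\rho\le1$, solve the Vandermonde system
$$\sum_jb_jt_j^i=\begin{cases}c\,\rho^{k-i}Q_i/a_i,&i\text{ even},\ 2\le i\le k,\\0,&\text{all other }1\le i<M.\end{cases}$$
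For a small $c>0$ independent of $\rho$, we have $\sum_j|b_j|\le1$. We take $W_2=b^T$, so the width $l_2=M-1$ does not depend on $d$.

Let $F(x)$ be $\sum_jb_ja(t_j\rho x)$ minus its Gaussian mean, and put $\eta=\rho^k$. Taylor's theorem and the Lipschitz property give
$$|F(x)-c\eta(Q(x)-\mathbb EQ(g))|\lesssim\eta^{2r+2}(1+|x|^M),\qquad|F(x)|\lesssim\rho(1+|x|). \tag{15}$$
For small $\rho$, it follows that $\mathbb EF^2\asymp\eta^2$ and $\mathbb E[F^{2r+2}e^{F^2}]\lesssim\eta^{2r+2}$.

*The two families.* Concentration on the sphere and a union bound give $e^{\Omega(d^{1/5})}$ unit vectors $u\perp e_1$ whose pairwise inner products are at most $d^{-2/5}$ in absolute value.

(a) Take $Q=\mathrm{He}_k$ with $k$ even, $r=1$ and $\rho=d^{-1/5}$. Put $v=\rho e_1+\sqrt{1-\rho^2}\,u$. Let $W_1$ have rows $t_je_1$, and let $W=W_1vv^T$. Then $\delta=0$, and distinct directions satisfy $|v^Tv'|\le2\rho^2$.

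(b) Take $r\ge2$ and $Q$ from Lemma A.1.9. Choose $\rho$ so that $\eta=d^{-1/5}$. Put $v=u$ and $W_1=0$, and let $W$ have rows $t_j\rho v$. Distinct directions satisfy $|v^Tv'|\le\eta^2$.

In both families, $\Delta_1$ has rank one and rows of norm at most $s$. The matrices $W_1,W_2$ do not depend on $v$. After subtracting a common constant from the labels, the regression function is $F_v(z)=F(v^Tz)$.

*Correlations.* Take $\mathcal N(0,I_{d+1})$ as the reference law for $(Z,Y)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Model $v$ has density $\Lambda_v=\exp(yF_v-F_v^2/2)$. Let the null model have density $\Lambda_0(y)=\mathbb E\exp(yF(g)-F(g)^2/2)$. By Jensen's inequality, $\Lambda_0\ge1/2$ for large $d$. Integrating over $y$ gives
$$\chi_{vv'}:=\langle\Lambda_v-\Lambda_0,\Lambda_{v'}-\Lambda_0\rangle=\sum_{i\ge1}\frac{\operatorname{Cov}(F_v^i,F_{v'}^i)}{i!}.$$
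In particular, $\chi_{vv}\le\mathbb Ee^{F^2}-1\le1$ for large $d$.

Let $v\ne v'$. The terms with $i>r$ total at most $\mathbb E[F^{2r+2}e^{F^2}]\lesssim\eta^{2r+2}$. For $i\le r$, (15) lets us replace $F$ by $c\eta(Q-\mathbb EQ)$ at a cost $O(\eta^{2r+2})$. Recall that
$$\mathbb E[\mathrm{He}_j(v^TZ)\mathrm{He}_{j'}(v'^TZ)]=1_{j=j'}\,j!\,(v^Tv')^j.$$
The remaining terms are therefore $O(\eta^2|v^Tv'|^k)$ in (a) and $O(\eta^2|v^Tv'|^{r+1})$ in (b). In both cases $|\chi_{vv'}|\lesssim\eta^{2r+2}$. Choose $n\asymp\eta^{-2r-2}$ so that $|\chi_{vv'}|\le1/(8n)$.

*One query excludes at most $8n$ directions.* Let $\phi$ have mean $\mu_v$ under model $v$ and mean $\mu_0$ under the null. Suppose that $\mu_0$ is an illegal answer for $v$, and put $D_v=|\mu_v-\mu_0|$. Then $D_v>1/n$ and $nD_v^2>\mu_v(1-\mu_v)$. Since $\Lambda_0\ge1/2$,
$$0<\|\phi-\mu_0\|^2\le2\mu_0(1-\mu_0)\le2\big(\mu_v(1-\mu_v)+D_v\big)\le4nD_v^2.$$
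Also $D_v=|\langle\phi-\mu_0,\Lambda_v-\Lambda_0\rangle|$. If there are $H$ such directions, summing with suitable signs gives
$$\frac H{2\sqrt n}\le\Big\|\sum_v\pm(\Lambda_v-\Lambda_0)\Big\|\le\Big(H+\frac{H^2}{8n}\Big)^{1/2}.$$
Hence $H\le8n$.

*Conclusion.* Let the oracle return the null mean whenever that is legal. Fix the algorithm's random seed, and follow its run on null answers. Both $n$ and the number of queries are polynomial in $d$. So all but a vanishing fraction of the directions produce this same run and the same output.

By the Hermite expansion,
$$\|F_v-F_{v'}\|^2\ge2(1-|v^Tv'|)\,\mathbb EF^2\ge\mathbb EF^2.$$
The common output thus has squared error below $\mathbb EF^2/4$ for at most one $v$. Averaging over $v$ and the seed shows that some model has $\mathcal E(\widehat f)\gtrsim\eta^2$. The assumed guarantee then implies
$$\eta^2\lesssim d^C\eta^{\alpha(2r+2)}.$$
In (a), $d=\eta^{-5/k}$, so $4\alpha\le2+5C/k$. Letting $k\to\infty$ gives $\alpha\le1/2$. In (b), $d=\eta^{-5}$, so $\alpha(2r+2)\le2+5C$. Letting $r\to\infty$ gives $\alpha\le0$. ∎

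### A.1.11 Theorem 4.3 and Corollary 2

Let $G=\mathbb ES$ and $E=\widehat G-G$. Since $\tau\le\gamma\le\sqrt\nu$, Lemma A.1.5 gives
$$\mathbb P(\|E\|_F\ge\tau)\le2e^{-n\tau^2/(24\nu)},\qquad\mathbb E\|E\|_F^2\lesssim\nu/n.$$
Suppose $\|E\|_F<\tau$. By Weyl's inequality, $\widehat P$ and $P_*$ have equal rank, and every retained singular value is at least $\gamma/2$. Therefore
$$\|\widehat P-P_*\|_F^2=2\|\widehat P(I-P_*)\|_F^2\le\frac8{\gamma^2}\|\widehat G(I-P_*)\|_F^2\le\frac{8\|E\|_F^2}{\gamma^2}.$$
On the complementary event, we use $\|W_1(\widehat P-P_*)\|_F\le\|W_1\|_F$.

Put $X=-W_1(I-\widehat P)$ and $X_*=-W_1(I-P_*)$. The triangle inequality and the optimality of $\mathcal R_{k_1}(X)$ give
$$\|\widehat\Delta_1-X_*\|_F\le\|\mathcal R_{k_1}(X_*)-X_*\|_F+2\|W_1(\widehat P-P_*)\|_F.$$
Moreover, $\widehat W-WP_*=\widehat\Delta_1-X_*-\Delta_1P_*$ and $\|\Delta_1P_*\|_F\le\delta$. Together these bounds prove $\mathbb E\|\widehat W-WP_*\|_F^2\lesssim\Delta_W$.

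Since $\|\widehat W\|_F\le2\|W_1\|_F$, given the first sample we have
$$(\mathbb E\|a(\widehat WZ)\|^k)^{2/k}\lesssim k(l_2+\|W_1\|_F^2)\qquad(k\ge2).$$
Lemma A.1.6 therefore applies. The approximation error of $D$ in that lemma is
$$f(Z)-(W_2+D)a(\widehat WZ)=(\Delta_2-D)a(WP_*Z)+(W_2+D)\big[a(WP_*Z)-a(\widehat WZ)\big].$$
By the Lipschitz property, the last term has mean square $O(\|W_2+D\|_{op}^2\Delta_W)$. This proves the theorem.

For Corollary 2, the statistic of Section 3 is exhaustive by Proposition 3.2. Its norm is at most a constant times $\|Y\|(1+\|Z\|)$, so $\nu$ is finite. For large $n$ we have $\tau\le\gamma/2$, and the exponential term is $o(1/n)$. Take $D=\Delta_2$. If $P_*=P$, then $X_*=\Delta_1$ and $WP_*=W$, which gives the last claim. ∎
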